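\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\iprod}[2]{\langle #1 , #2 \rangle}
\newcommand{\lmin}{\underline{\mu}}
\newcommand{\lmax}{\bar{\mu}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Frank-Wolfe Needs No Gradient Bound:\\ A Short Proof for Poisson Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Odor et al.\ that the Frank-Wolfe algorithm with step size $2/(t+3)$ solves the convex formulation of Poisson phase retrieval at the rate $O(1/t)$, although the gradient of the objective is unbounded. Most of their proof is spent on controlling the gradient along the iterates. We show that this can be skipped. One elementary inequality merges the logarithms in the objective into a single logarithm, after which the textbook Frank-Wolfe induction applies. The proof takes about a page, implies the original bound with its stated constants at every iteration, and reduces the dependence on the initial point from polynomial to squared logarithmic.
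\end{abstract}

\section{Introduction}

In Poisson phase retrieval, an unknown signal $x^\natural \in \mathbb{C}^p$ is observed through independent photon counts $y_1, \ldots, y_n$, where $y_i$ is Poisson with mean $|\iprod{a_i}{x^\natural}|^2$. Lifting the likelihood as in PhaseLift \cite{Candes2013}, with $A_i := a_i a_i^H$ and a radius $c>0$, leads to the convex program
\begin{equation}
\min_X \set{ \sum_{i=1}^n \left[ \Tr(A_i X) - y_i \log \Tr(A_i X) \right] : X \succeq 0, \ \norm{X}_* \leq c }. \label{eq_opt}
\end{equation}
The Frank-Wolfe algorithm suits this constraint, because an iteration needs only one extreme eigenvector. Its usual analysis \cite{Jaggi2013} assumes bounded curvature, which fails here: the objective is infinite at the feasible point $X=0$ as soon as one count is positive.

Odor, Li, Yurtsever, Hsieh, Tran-Dinh, El Halabi, and Cevher \cite[Theorem 5.1]{Odor2016} proved that the algorithm nevertheless converges at the rate $O(1/t)$. Their proof has two stages.
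\begin{enumerate}
\item The sums $\sum_i y_i / \Tr(A_i X_t)$ are bounded uniformly over the iterates $X_t$. This takes a refined recursion, an argument by contradiction that selects a suitable measurement, and an analysis of when the sums cross a moving threshold.
\item That bound is converted into an estimate for differences of consecutive gradients, which is then used in an adaptation of Nesterov's weighted linear models \cite{Nesterov2018}.
\end{enumerate}

In this paper, we give a proof that uses neither stage. It follows only the objective value, and its main tool is the Weierstrass product inequality
\begin{equation}
\prod_j (1 + u_j) \geq 1 + \sum_j u_j \qquad (u_j \geq 0), \label{eq_product}
\end{equation}
which is seen by expanding the product. No result from the literature is invoked.

\section{Review of Existing Analyses}

Several later works treat Frank-Wolfe-type algorithms for logarithmic objectives. They cover wider classes of functions, but they change the algorithm or exclude \eqref{eq_opt}.

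Dvurechensky et al.\ \cite{Dvurechensky2020} obtain the rate $O(1/t)$ for self-concordant functions, with step sizes computed from the Hessian or by backtracking. Zhao and Freund \cite{Zhao2023}, extending Khachiyan's analysis of $D$-optimal design \cite{Khachiyan1996}, treat logarithmically homogeneous barriers with adaptive step sizes. Carderera, Besan\c{c}on, and Pokutta \cite{Carderera2024} use predetermined step sizes, but reject any step that leaves the domain or increases the objective. Zhao's analysis of dual averaging \cite{Zhao2025} covers predetermined steps when the arguments of the logarithms are positive on the whole feasible set, and otherwise also enforces monotonicity. On \eqref{eq_opt}, all of these arguments rely on the objective never increasing, which the algorithm of \cite{Odor2016} does not ensure. The only earlier proof of \cite[Theorem 5.1]{Odor2016} that we know is the original one.

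The work closest to ours in its ideas is \cite{Zhao2023}. The parameters $N$ and $D$ below are its barrier parameter and variation, and we owe to it the observation that these two, together with the Frank-Wolfe gap, control the relative size of a step. There the observation is combined with self-concordance, which requires a step that is short in the local norm. We combine it with \eqref{eq_product}, which has no such restriction. Three other ingredients are also known: the induction is the standard one \cite{Jaggi2013}; separate treatment of early and late iterations appears in \cite{Carderera2024,Dvurechensky2020,Odor2016}; and the fact that one step shrinks each $\Tr(A_i X_t)$ by a limited factor is used in \cite{Odor2016}.

\section{Convergence Guarantee}

Let $\C$ be a compact convex set of real $p \times p$ matrices, and write $\psi(X) := \Tr(\Psi X)$ and $\phi_i(X) := \Tr(\Phi_i X)$ for given matrices $\Psi, \Phi_1, \ldots, \Phi_n$. Everything below holds verbatim for complex Hermitian matrices. The problem is
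\begin{equation}
g^\star := \min_{X \in \C} g(X), \qquad g(X) := \psi(X) - \sum_{i=1}^n \eta_i \log \phi_i(X), \label{eq_prototype}
\end{equation}
where the $\eta_i$ are non-negative integers, not all zero. Terms with $\eta_i = 0$ are read as zero, and $g(X) = +\infty$ if $\phi_i(X) \leq 0$ for some $i$ with $\eta_i > 0$. We analyze Algorithm \ref{alg_fw}, in which ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{(Frank-Wolfe with the step size of \cite{Odor2016})}
\label{alg_fw}
\begin{algorithmic}
\State Take $X_0 \in \C$ with $\phi_i(X_0) > 0$ for every $i$
\For{$t = 0, 1, 2, \ldots$}
\State $V_t \in \argmin \set{ \iprod{\nabla g(X_t)}{V} : V \in \C }$
\State $X_{t+1} := (1 - \tau_t) X_t + \tau_t V_t$, where $\tau_t := 2/(t+3)$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{Odor2016}, put $\lmax := \max_i \max_{X \in \C} \phi_i(X)$ and $\lmin := \min_i \phi_i(X_0) > 0$. Our bound involves three numbers:
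\begin{equation*}
N := \sum_{i=1}^n \eta_i \geq 1, \qquad D := \max_{X, Y \in \C} \psi(X - Y), \qquad \rho := \lmax / \lmin \geq 1 .
\end{equation*}

\begin{thm} \label{thm_main}
Suppose that every $\phi_i$ is non-negative on $\C$. Then Algorithm \ref{alg_fw} is well defined, and for every $t \geq 0$,
\begin{equation*}
g(X_t) - g^\star < \frac{8 B^2}{t+2}, \qquad \text{where } B := \max \set{ D, \ 8 N \log (128 N \rho) } .
\end{equation*}
\end{thm}

To recover the original statement, let $\norm{\cdot}$ and $\norm{\cdot}_*$ denote the spectral and nuclear norms, and set
\begin{equation*}
d_{\C} := \max_{X, Y \in \C} \norm{X - Y}, \qquad d_\Phi := \max_i \norm{\Phi_i}, \qquad d_\Psi := \norm{\Psi}, \qquad d_\eta := \max_i \eta_i .
\end{equation*}

\begin{cor}[Theorem 5.1 of \cite{Odor2016}] \label{cor_original}
Let $\C = \set{ X \succeq 0 : \norm{X}_* \leq c }$, let $\Psi$ be arbitrary, and let $\Phi_1, \ldots, \Phi_n \succeq 0$. For every $t \geq 0$,
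\begin{equation*}
g(X_t) - g^\star < \frac{8 \gamma^2 d_\Phi^2 d_{\C}^2}{t+2} + \frac{2 d_{\C} \norm{\nabla g(X_0)}}{\lmin (t+1)(t+2)},
\end{equation*}
where $\gamma$ is the largest of
\begin{equation*}
\gamma_1 := \frac{2 d_\Psi d_{\C}}{\lmin}, \quad
\gamma_2 := \frac{2 n d_\eta}{\lmin} \left( \frac{4 n \lmax d_\eta}{\lmin} + 1 \right)^2, \quad
\gamma_3 := \frac{64 n^2 \lmax^2 d_\eta^2}{\lmin^3} \left( \frac{4 n \lmax d_\eta}{\lmin} + 1 \right).
\end{equation*}
\end{cor}

Our proof shows that the second term of this bound can be deleted. The numerator of the first term is at least of order $\rho^2 D^2 + N^6 \rho^8$, whereas the numerator in Theorem \ref{thm_main} is of order $D^2 + N^2 \log^2(128 N \rho)$.

The corollary spells out three conventions that are implicit in \cite{Odor2016}.
\begin{enumerate}
\item The ``nuclear norm ball'' there is the positive semi-definite one, as in \eqref{eq_opt}; the original proof uses $V_t \succeq 0$. The claim is false for the full ball: for $g(x) = 2x - \log x$ on $[-1,1]$ and $x_0 = 1$, the next iterate is $x_1 = -1/3$.
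\item The symbol $d_\eta$ is not defined there, but is used as an upper bound on the $\eta_i$. We only need $N \leq n d_\eta$.
\item The original proof divides by $d_\eta$, so it also assumes $N \geq 1$. If $N = 0$, then $g$ is linear, each step multiplies the error by $1 - \tau_t$, and $g(X_t) - g^\star$ equals $2 (g(X_0) - g^\star) / ((t+1)(t+2))$.
\end{enumerate}

The idea of the proof is the following. The change in $g$ during a step depends on the ratios $r_i = \phi_i(V_t) / \phi_i(X_t)$, which may be huge. Expanding each logarithm separately creates error terms $r_i^2$, and hence calls for upper bounds on the ratios. Yet a large ratio can only lower the next objective value. We therefore first merge the logarithms by \eqref{eq_product}, next replace $\sum_i \eta_i r_i$ by a \emph{lower} bound that convexity supplies, and only then expand. The resulting error term involves the objective value and not the gradient.

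\section{Discussion}

Theorem \ref{thm_main} uses no property of matrices, so it holds for linear forms on any finite-dimensional compact convex set on which the $\phi_i$ are non-negative. It also holds for real weights $\eta_i \in \{0\} \cup [1, \infty)$: apply Bernoulli's inequality $(1+u)^{\eta_i} \geq 1 + \eta_i u$ before \eqref{eq_product}.

The logarithmic dependence on $\rho$ is useful in quantum state tomography, an application suggested in \cite{Odor2016}. There $\C$ is the set of density matrices and $\Psi = 0$. Rescaling the $\Phi_i$ only shifts $g$ by a constant, so we may assume $\norm{\Phi_i} = 1$. The initial point $X_0 = I/p$ then gives $\rho \leq p$, and the error is below $512 N^2 \log^2(128 N p) / (t+2)$. For fixed $N$, this is quadratic in the number of qubits.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm_main}}

The function $g$ is lower semi-continuous and finite at $X_0$, so it has a minimizer $X^\star$ on $\C$. Write $h_t := g(X_t) - g^\star$ and $\ell_t := \psi(V_t - X_t)$. Note that $D \leq B$, and that $32 \leq 32 N \leq B$ because $\log 128 > 4$.

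The first lemma is a crude estimate for the early iterations.

\begin{lem} \label{lem_early}
We have $\phi_i(X_t) > 0$ for all $i$ and $t$. If $t + 2 \leq 16 B$, then $h_t \leq \psi(X_t - X^\star) + B/2$.
\end{lem}

\begin{proof}
Since $\phi_i(V_k) \geq 0$, each step satisfies $\phi_i(X_{k+1}) \geq (1 - \tau_k) \phi_i(X_k)$. Hence
\begin{equation*}
\phi_i(X_t) \geq \lmin \prod_{k=0}^{t-1} \frac{k+1}{k+3} = \frac{2 \lmin}{(t+1)(t+2)} > 0,
\end{equation*}
and the algorithm is well defined. If $t + 2 \leq 16 B$, it follows that $\phi_i(X^\star) / \phi_i(X_t) \leq \rho (t+2)^2 \leq (16 \rho B)^2$. By the definition of $B$ and the inequality $\log u \leq u$,
\begin{equation*}
h_t - \psi(X_t - X^\star) = \sum_{i=1}^n \eta_i \log \frac{\phi_i(X^\star)}{\phi_i(X_t)}
\leq 2 N \log (128 N \rho) + 2 N \log \frac{B}{8N} \leq \frac{B}{4} + \frac{B}{4}. \qedhere
\end{equation*}
\end{proof}

The second lemma is the usual Frank-Wolfe recursion, with $z_t^2 + 6N$ in the place of the curvature constant.

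\begin{lem} \label{lem_step}
Let $z_t := \max \set{ 0, \, h_t + \ell_t + N }$. For every $t \geq 0$,
\begin{equation*}
h_{t+1} \leq (1 - \tau_t) h_t + \frac{\tau_t^2}{2} \left( z_t^2 + 6 N \right).
\end{equation*}
\end{lem}

\begin{proof}
Put $\tau := \tau_t$ and $r_i := \phi_i(V_t) / \phi_i(X_t) \geq 0$. Convexity of $g$ and the choice of $V_t$ give
\begin{equation*}
h_t \leq \iprod{\nabla g(X_t)}{X_t - X^\star} \leq \iprod{\nabla g(X_t)}{X_t - V_t} = \sum_{i=1}^n \eta_i r_i - N - \ell_t ,
\end{equation*}
so $\sum_i \eta_i r_i \geq z_t$. Moreover, $\phi_i(X_{t+1}) / \phi_i(X_t) = 1 - \tau + \tau r_i \geq (1 - \tau)(1 + \tau r_i)$. Applying \eqref{eq_product} with the factor $1 + \tau r_i$ repeated $\eta_i$ times, we get
\begin{equation*}
\prod_{i=1}^n \left( \frac{\phi_i(X_{t+1})}{\phi_i(X_t)} \right)^{\eta_i}
\geq (1 - \tau)^N \Big( 1 + \tau \sum_{i=1}^n \eta_i r_i \Big) \geq (1 - \tau)^N (1 + \tau z_t).
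\end{equation*}
Now take logarithms. We have $-\log(1 - \tau) \leq \tau / (1 - \tau) \leq \tau + 3 \tau^2$ because $\tau \leq 2/3$, and $\log(1+u) \geq u - u^2/2$ for all $u \geq 0$. Therefore
\begin{align*}
h_{t+1} - h_t & \leq \tau \ell_t - N \log (1 - \tau) - \log (1 + \tau z_t) \\
& \leq \tau ( \ell_t + N - z_t ) + \frac{\tau^2}{2} \left( z_t^2 + 6 N \right).
\end{align*}
Finally, $\ell_t + N - z_t \leq - h_t$ by the definition of $z_t$.
\end{proof}

We now prove $h_t < 8 B^2 / (t+2)$ by induction. Lemma \ref{lem_early} gives $h_0 \leq D + B/2 < 4 B^2$. Assume the bound at some $t \geq 0$.
\begin{itemize}
\item If $t + 2 \leq 16 B$, Lemma \ref{lem_early} gives $h_t + \ell_t \leq \psi(V_t - X^\star) + B/2 \leq D + B/2$.
\item If $t + 2 > 16 B$, the induction hypothesis gives $h_t < B/2$, so again $h_t + \ell_t \leq D + B/2$.
\end{itemize}
In both cases $0 \leq z_t \leq 3B/2 + N \leq 7B/4$, and so $z_t^2 + 6N \leq (49 B^2 + 3B)/16 \leq 4 B^2$. Lemma \ref{lem_step} then yields
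\begin{equation*}
h_{t+1} \leq \frac{t+1}{t+3} \cdot \frac{8 B^2}{t+2} + \frac{8 B^2}{(t+3)^2}
= \frac{8 B^2}{t+3} \left( \frac{t+1}{t+2} + \frac{1}{t+3} \right) < \frac{8 B^2}{t+3},
\end{equation*}
which closes the induction. \qed

\subsection{Proof of Corollary \ref{cor_original}}

The product of two positive semi-definite matrices has non-negative trace, so Theorem \ref{thm_main} applies. It remains to check that $B \leq \gamma d_\Phi d_{\C}$.

The set $\C$ contains $0$ and a rank-one matrix of norm $c$, so $c \leq d_{\C}$. From $|\Tr(AX)| \leq \norm{A} \norm{X}_*$ we obtain $\lmax \leq d_\Phi d_{\C}$ and
\begin{equation*}
D \leq 2 d_\Psi d_{\C} = \gamma_1 \lmin \leq \gamma_1 \lmax .
\end{equation*}
Since $\log (128 u) \leq 4 + u \leq 5u$ for $u \geq 1$, and $N \leq n d_\eta$, we also have
\begin{equation*}
8 N \log (128 N \rho) \leq 40 N^2 \rho \leq 64 n^2 d_\eta^2 \rho^3 \leq \gamma_3 \lmax .
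\end{equation*}
Thus $B \leq \gamma \lmax \leq \gamma d_\Phi d_{\C}$. \qed

\end{document}
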